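# A short proof of approximation guarantees for *k*-submodular maximization with a knapsack and *m* matroid constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the maximization of a nonnegative $k$-submodular function, $k\ge2$, on $n$ points subject to one knapsack constraint and $m\ge1$ matroid constraints. We give a short proof that a deterministic greedy algorithm, using $O(k^2n^4)$ function evaluations, has approximation ratio $\frac1{m+2}$ for monotone functions and $\frac1{m+3}$ in general. This implies the guarantees $\frac{1}{m+2}(1-e^{-(m+2)})$ and $\frac{1}{m+3}(1-e^{-(m+3)})$ stated for this problem by Yu, Li, Zhou and Liu. Our algorithm differs from theirs: it guesses one item and one price for the knapsack, and it uses no local search. Some change is necessary, since we also show that their algorithm, as printed, can cycle forever among solutions of arbitrarily poor ratio.

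**Keywords** $k$-Submodularity · Knapsack constraint · Matroid constraint · Greedy algorithm

**Mathematics Subject Classification** 90C27 · 68W25 · 68W40

## 1 Introduction

Let $G$ be a set of $n$ points and let $k\ge2$ be an integer. We write $(k+1)^G$ for the set of tuples $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $G$, and say that $v$ has *label* $i$ in $\mathbf x$ if $v\in X_i$. The meet $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The join $\mathbf x\sqcup\mathbf y$ keeps every label given by $\mathbf x$ or $\mathbf y$, except that a point given two different labels is left out. Following Huber and Kolmogorov (2012), we call $f:(k+1)^G\to\mathbb R$ *$k$-submodular* if

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y\in(k+1)^G.$$

### 1.1 Related work

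For monotone submodular set functions, Fisher et al. (1978) proved that the greedy algorithm has ratio $\frac1{m+1}$ under $m$ matroid constraints. Sviridenko (2004) obtained $1-1/e$ under a knapsack constraint, using enumerated items to pay for an item that does not fit. For the two kinds of constraints together, Badanidiyuru and Vondrák (2014) used a density threshold, Sarpatwar et al. (2019) used greedy swaps, and Badanidiyuru et al. (2020) used a barrier function. The algorithm closest to ours is SPROUT of Gu et al. (2023). It combines a density threshold with a guess of the most valuable optimal element, and has ratio $\frac1{(1+\varepsilon)(m+2)}$ for monotone set functions under a knapsack and $m$ matroids.

For $k$-submodular functions, Ward and Živný (2016) analyzed the unconstrained greedy algorithm by changing an optimal solution into the greedy one step by step. Ohsaka and Yoshida (2015) and Sakaue (2017) used this method to obtain ratio $1/2$ for monotone functions under a total size constraint and a matroid constraint, respectively. Wang (2025) obtained the same ratio under a knapsack constraint. For non-monotone functions, Chen et al. (2026) gave randomized algorithms with ratio $\sqrt2-1$ under one matroid and $1/2$ under one knapsack.

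For a knapsack together with $m$ matroids, Liu et al. (2022) proposed a nested greedy and local search algorithm. Yu et al. (2023) studied a version called KM-KM. They stated the ratio $\frac1{m+2}(1-e^{-(m+2)})$ for monotone functions with two enumerated items, and $\frac1{m+3}(1-e^{-(m+3)})$ for non-monotone functions with at least $m+2$ enumerated items. Zhou et al. (2025) treated combinations of constraints by multilinear extension and rounding. Chen et al. (2026, Sect. 1.2) also report known ratios for the more general setting of a $p$-system and $d$ knapsacks. For our problem these become $\frac{1-\varepsilon}{m+15/4}$ and $\frac{1-\varepsilon}{m+19/4}$, which are below the ratios of Yu et al.

### 1.2 Our contributions

We assume throughout that $f$ is nonnegative, $k\ge2$ and $m\ge1$.

- We prove the ratio $\frac1{m+2}$ for monotone $f$ and $\frac1{m+3}$ for arbitrary $f$. One algorithm serves both cases. It enumerates a single item, and its number of oracle queries is polynomial in $n$, $k$ and $m$.
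- The proof is one telescoping sum. It needs no swaps, no relabeling, no exponential recurrence and no integrality of the weights. The only result we quote is the standard characterization of $k$-submodularity.
- Theorems 1 and 2 of Yu et al. (2023) attribute their ratios to KM-KM itself. In that literal form they fail (Proposition 1). What we prove is that these ratios, and better ones, are attainable for the same problem under the same hypotheses.

Most ingredients are known. The idea that a run either collects enough value or is not obstructed by the knapsack comes from Badanidiyuru and Vondrák (2014). We use the guessed item as Sviridenko (2004) and Gu et al. (2023) do. The intermediate solutions, and the use of a second label in the non-monotone case, follow Ward and Živný (2016), Ohsaka and Yoshida (2015) and Sakaue (2017). Greedy selection by gain minus scaled cost is a standard Lagrangian device; see, for example, Nikolakaki et al. (2021).

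Our part is to combine these so that the knapsack and the matroids are handled by one inequality, (10). We also measure prices in multiples of the value of the guessed item, which removes both the search for a threshold and the loss of $\varepsilon$.

### 1.3 Organization

Section 2 fixes the notation. Section 3 gives the algorithm and the construction used to analyze it. Sections 4 and 5 treat the monotone and the non-monotone case, and Sect. 6 concludes. The lemmas and Proposition 1 are proved in the Appendix.

## 2 Preliminaries

### 2.1 *k*-Submodular function

Let $U(\mathbf x)=X_1\cup\dots\cup X_k$, and let $\mathbf 0$ be the tuple of empty sets. We write $\mathbf x\preceq\mathbf y$ if $X_i\subseteq Y_i$ for all $i$. The *item* $\mathbf 1_{v,i}$ gives label $i$ to $v$ and labels nothing else. It is an item *of* $\mathbf x$ if $\mathbf 1_{v,i}\preceq\mathbf x$. For $v\notin U(\mathbf x)$, put

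$$f_{\mathbf x}(\mathbf 1_{v,i})=f(\mathbf x\sqcup\mathbf 1_{v,i})-f(\mathbf x).$$

The function $f$ is *monotone* if all these gains are nonnegative. Ward and Živný (2016) proved that $f$ is $k$-submodular if and only if it has the following two properties.

- *Orthant submodularity:* $f_{\mathbf x}(\mathbf 1_{v,i})\ge f_{\mathbf y}(\mathbf 1_{v,i})$ whenever $\mathbf x\preceq\mathbf y$ and $v\notin U(\mathbf y)$.
- *Pairwise monotonicity:* $f_{\mathbf x}(\mathbf 1_{v,i})+f_{\mathbf x}(\mathbf 1_{v,i'})\ge0$ whenever $v\notin U(\mathbf x)$ and $i\ne i'$.

Let $\mathbf x\preceq\mathbf y\preceq\mathbf y'$. Adding the missing items to $\mathbf y$ one at a time and using orthant submodularity gives

$$f(\mathbf y')-f(\mathbf y)\le\sum_{\mathbf 1_{v,i}\preceq\mathbf y',\ v\notin U(\mathbf y)}f_{\mathbf x}(\mathbf 1_{v,i}).\tag{1}$$

### 2.2 Knapsack and matroid constraints

A *matroid* on $G$ is a nonempty family of subsets of $G$, closed under taking subsets, with the augmentation property: if $A$ and $C$ are members and $|A|<|C|$, then $A\cup\{u\}$ is a member for some $u\in C\setminus A$. Let $\mathcal L_1,\dots,\mathcal L_m$ be matroids on $G$, and put $\mathcal L=\bigcap_{j=1}^m\mathcal L_j$.

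Each point has a real weight $w_v\ge0$, and $B\ge0$ is the budget. Write $w(S)=\sum_{v\in S}w_v$ and $w_{\mathbf x}=w(U(\mathbf x))$. Given oracles for the matroids and for a $k$-submodular function $f:(k+1)^G\to\mathbb R_{\ge0}$, the problem is

$$\max\{f(\mathbf x):\ w_{\mathbf x}\le B,\ U(\mathbf x)\in\mathcal L\}.\tag{2}$$

A tuple satisfying both constraints is *feasible*, and $\mathbf x^*$ denotes an optimal solution. We do not assume $f(\mathbf 0)=0$.

The matroids enter only through the following known fact, called $m$-extendibility by Mestre (2006).

**Lemma 1** *Let $A$ and $R$ be disjoint with $A\cup R\in\mathcal L$, and let $v\notin A$ satisfy $A\cup\{v\}\in\mathcal L$. Then there is $D\subseteq R$ with $|D|\le m$, $v\notin R\setminus D$ and $A\cup\{v\}\cup(R\setminus D)\in\mathcal L$.*

## 3 Algorithm overview

### 3.1 Greedy algorithm

Fix a price $\rho\ge0$ per unit of weight. An item $\mathbf 1_{v,i}$ is *available* at $\mathbf x$ if $v\notin U(\mathbf x)$ and $\mathbf x\sqcup\mathbf 1_{v,i}$ is feasible. Its *net gain* is $f_{\mathbf x}(\mathbf 1_{v,i})-\rho w_v$.

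> **Algorithm 1** Greedy$(\mathbf z,\rho)$
>
> 1. Set $\mathbf x\leftarrow\mathbf z$.
> 2. While some available item has positive net gain, add to $\mathbf x$ an available item of largest net gain.
> 3. Return $\mathbf x$.

### 3.2 Enumerating one item and one price

> **Algorithm 2**
>
> 1. For every feasible item $\mathbf z$ and every $\tau\in\{f(\mathbf z),2f(\mathbf z),\dots,nf(\mathbf z)\}$, run Greedy$(\mathbf z,\rho)$ with $\rho=\tau/(B-w_{\mathbf z})$. If $w_{\mathbf z}=B$, use $\rho=0$.
> 2. Return the best of $\mathbf 0$ and the solutions found.

There are at most $kn^2$ runs, each with at most $n$ rounds. A round takes $O(kn)$ value queries and $O(mn)$ independence queries. The totals are $O(k^2n^4)$ and $O(mkn^4)$, and the output is always feasible.

For comparison, KM-KM (Yu et al. 2023, Algorithm 2) starts from a fixed seed of $\lambda$ items. A *swap* removes at most $m$ points outside the seed and inserts one new item, keeping the support in $\mathcal L$. Its *density* is the change in $f$ divided by the weight of the inserted point. KM-KM performs a swap of largest positive density among those within the budget. It then erases all labels outside the seed and reassigns them greedily, one point at a time. This is repeated until no such swap remains.

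The relabeling can undo the gain of the swap, which equation (32) of that paper does not allow for. The next proposition explains why we replace KM-KM. It is not used in the proofs of our theorems.

**Proposition 1** *Let $k=2$, $m\ge1$, $\lambda\ge1$ and $\varepsilon>0$. There are monotone and non-monotone instances of (2) on which KM-KM, from any feasible seed of $\lambda$ items, never stops and visits only solutions of value less than $\varepsilon f(\mathbf x^*)$.*

### 3.3 A construction method for analysis

Let $\alpha=m+2$ in the monotone case and $\alpha=m+3$ in the general case. Since Algorithm 2 considers $\mathbf 0$, we may assume $f(\mathbf x^*)>f(\mathbf 0)$.

**The run.** Let $\mathbf z$ be an item of $\mathbf x^*$ of largest value. By (1) and $f\geq0$,

$$0<f(\mathbf x^*)\le f(\mathbf 0)+|U(\mathbf x^*)|\,[f(\mathbf z)-f(\mathbf 0)]\le nf(\mathbf z).$$

Hence one of the values $\tau$ tried with $\mathbf z$ satisfies

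$$\tau-f(\mathbf z)<\frac{f(\mathbf x^*)}{\alpha}\le\tau.\tag{3}$$

Fix this run and its price $\rho$. Let $\mathbf z=\mathbf x^0,\mathbf x^1,\dots,\mathbf x^T=\mathbf x$ be its successive solutions, with $\mathbf x^{t+1}=\mathbf x^t\sqcup\mathbf 1_{v_t,i_t}$. Put $\delta_t=f(\mathbf x^{t+1})-f(\mathbf x^t)$ for $t<T$, and $\delta_T=0$. Every step has $\delta_t>\rho w_{v_t}\ge0$, so

$$\rho(w_{\mathbf x^t}-w_{\mathbf z})\le f(\mathbf x^t)-f(\mathbf z)\le f(\mathbf x)-f(\mathbf z)\qquad(0\le t\le T).\tag{4}$$

**The intermediate solutions.** We construct $\mathbf o^0,\dots,\mathbf o^T$ such that $\mathbf x^t\preceq\mathbf o^t$, $U(\mathbf o^t)\in\mathcal L$, and every item of $\mathbf o^t$ outside $\mathbf x^t$ is an item of $\mathbf x^*$. They need not respect the budget.

Start with $\mathbf o^0=\mathbf x^*$. For $t<T$, apply Lemma 1 with $A=U(\mathbf x^t)$, $R=U(\mathbf o^t)\setminus A$ and $v=v_t$, and call the resulting set $D_t$. Delete the points of $D_t$ from $\mathbf o^t$ to get $\mathbf o^{t+1/2}$. Then $\mathbf x^t\preceq\mathbf o^{t+1/2}$ and $v_t\notin U(\mathbf o^{t+1/2})$. The tuple

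$$\mathbf o^{t+1}=\mathbf o^{t+1/2}\sqcup\mathbf 1_{v_t,i_t}$$

again has the three required properties.

Finally, delete $D_T=U(\mathbf o^T)\setminus U(\mathbf x)$ from $\mathbf o^T$, which leaves $\mathbf o^{T+1/2}=\mathbf x$. The sets $D_0,\dots,D_T$ partition $U(\mathbf x^*)\setminus U(\mathbf z)$. Telescoping gives

$$f(\mathbf x^*)-f(\mathbf x)=\underbrace{\sum_{t=0}^{T}[f(\mathbf o^t)-f(\mathbf o^{t+1/2})]}_{L_{\rm del}}+\underbrace{\sum_{t=0}^{T-1}[f(\mathbf o^{t+1/2})-f(\mathbf o^{t+1})]}_{L_{\rm ins}}.\tag{5}$$

It remains to bound the loss $L_{\rm del}$ from deletions and the loss $L_{\rm ins}$ from insertions.

## 4 Analysis for monotone *k*-submodular maximization with a knapsack and *m* matroid constraints

The bound on deletions holds whether or not $f$ is monotone.

**Lemma 2** *If $f(\mathbf x)<\tau$, then*

$$L_{\rm del}\le m[f(\mathbf x)-f(\mathbf z)]+\tau.\tag{6}$$

**Theorem 1** *If $f$ is nonnegative, monotone and $k$-submodular, then Algorithm 2 returns a feasible solution of (2) of value at least $\frac1{m+2}f(\mathbf x^*)$. In particular, it attains the ratio $\frac1{m+2}(1-e^{-(m+2)})$.*

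*Proof* Take $\alpha=m+2$, and suppose that $f(\mathbf x)<f(\mathbf x^*)/\alpha$. Then $f(\mathbf x)<\tau$ by (3), so Lemma 2 applies. Monotonicity gives $L_{\rm ins}\le0$. By (5), (6) and $m\ge1$,

$$f(\mathbf x^*)\le(\alpha-1)f(\mathbf x)+\tau-f(\mathbf z).\tag{7}$$

By our supposition and (3), the right side is less than $\frac{\alpha-1}{\alpha}f(\mathbf x^*)+\frac1\alpha f(\mathbf x^*)=f(\mathbf x^*)$. This is a contradiction. □

**Corollary 1** *For nonnegative monotone $k$-submodular functions under one knapsack and one matroid, Algorithm 2 has ratio $1/3$.*

## 5 Analysis for non-monotone *k*-submodular maximization with a knapsack and *m* matroid constraints

An insertion may now decrease $f$, but by no more than the corresponding greedy gain.

**Lemma 3** *For $k\ge2$,*

$$L_{\rm ins}\le f(\mathbf x)-f(\mathbf z).\tag{8}$$

**Theorem 2** *If $f$ is nonnegative and $k$-submodular with $k\ge2$, then Algorithm 2 returns a feasible solution of (2) of value at least $\frac1{m+3}f(\mathbf x^*)$. In particular, it attains the ratio $\frac1{m+3}(1-e^{-(m+3)})$.*

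*Proof* Take $\alpha=m+3$, and suppose that $f(\mathbf x)<f(\mathbf x^*)/\alpha\le\tau$. By (5), (6) and (8),

$$f(\mathbf x^*)-f(\mathbf x)\le(m+1)[f(\mathbf x)-f(\mathbf z)]+\tau.\tag{9}$$

This implies (7), and the same contradiction follows. □

**Corollary 2** *For nonnegative $k$-submodular functions with $k\ge2$ under one knapsack and one matroid, Algorithm 2 has ratio $1/4$.*

## 6 Conclusions

One guessed item and one price suffice for the ratios $\frac1{m+2}$ and $\frac1{m+3}$ in problem (2). Each term of the denominator has a direct source. The solution itself contributes $1$, the matroid exchanges contribute $m$, the knapsack contributes $1$, and non-monotonicity contributes a further $1$. Since only Lemma 1 uses the matroids, both theorems also hold when $\mathcal L$ is any $m$-extendible independence system. We do not claim that the ratios are optimal.

## Appendix

**Proof of Lemma 1.** If $v\in R$, take $D=\{v\}$. Otherwise, for each $j$, augment $A\cup\{v\}$ in $\mathcal L_j$ by points of $A\cup R$ until its size is at least $|A\cup R|$. The resulting member of $\mathcal L_j$ omits at most one point of $R$. Let $D$ consist of the points omitted for $j=1,\dots,m$. □

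**Proof of Lemma 2.** Let $0\le t\le T$ and $u\in D_t$, and let $\mathbf 1_{u,i}$ be the item of $\mathbf x^*$ at $u$. We claim that

$$f_{\mathbf x^t}(\mathbf 1_{u,i})\le\delta_t+\rho w_u.\tag{10}$$

Note that $U(\mathbf x^t)\cup\{u\}$ belongs to $\mathcal L$, being a subset of $U(\mathbf o^t)$.

*Case 1:* $w_{\mathbf x^t}+w_u\le B$. The item is available at $\mathbf x^t$. If $t<T$, the greedy rule bounds its net gain by $\delta_t-\rho w_{v_t}\le\delta_t$. If $t=T$, the stopping rule bounds it by $0=\delta_T$.

*Case 2:* $w_{\mathbf x^t}+w_u>B$. Then $w_u>0$. Since $w_{\mathbf z}+w_u\le w_{\mathbf x^*}\le B$, we have $w_{\mathbf z}<B$. By the definition of $\rho$ and (4),

$$\tau=\rho(B-w_{\mathbf z})\le\rho(w_{\mathbf x^t}-w_{\mathbf z})+\rho w_u\le f(\mathbf x)-f(\mathbf z)+\rho w_u.$$

As $f(\mathbf x)<\tau$, this gives $\rho w_u>f(\mathbf z)$. Orthant submodularity, $f(\mathbf 0)\ge0$ and the choice of $\mathbf z$ now yield

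$$f_{\mathbf x^t}(\mathbf 1_{u,i})\le f_{\mathbf 0}(\mathbf 1_{u,i})\le f(\mathbf 1_{u,i})\le f(\mathbf z)<\rho w_u.$$

This proves (10).

Apply (1) to $\mathbf x^t\preceq\mathbf o^{t+1/2}\preceq\mathbf o^t$. We have $|D_t|\le m$ for $t<T$, and $\delta_T=0$, so (10) gives

$$f(\mathbf o^t)-f(\mathbf o^{t+1/2})\le m\delta_t+\rho w(D_t)\qquad(0\le t\le T).$$

Summing over $t$ proves (6), because $\sum_t\delta_t=f(\mathbf x)-f(\mathbf z)$ and $\rho\sum_tw(D_t)\le\rho(B-w_{\mathbf z})\le\tau$. □

**Proof of Lemma 3.** For $t<T$, choose a label $i'\ne i_t$. Availability and price do not depend on the label, so the greedy rule gives $f_{\mathbf x^t}(\mathbf 1_{v_t,i'})\le\delta_t$. By pairwise monotonicity and then orthant submodularity,

$$f(\mathbf o^{t+1/2})-f(\mathbf o^{t+1})=-f_{\mathbf o^{t+1/2}}(\mathbf 1_{v_t,i_t})\le f_{\mathbf o^{t+1/2}}(\mathbf 1_{v_t,i'})\le f_{\mathbf x^t}(\mathbf 1_{v_t,i'})\le\delta_t.$$

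Summing over $t$ proves (8). □

**Proof of Proposition 1.** Let $G$ be the disjoint union of triples $S_0,\dots,S_\lambda$ and a set $H$ of $N$ points. Points in the triples have weight $1$, points in $H$ have weight $2$, and $B=w(G)$. Each of the $m$ matroids requires only that at most two points be chosen from each triple. Define

$$f(\mathbf x)=|U(\mathbf x)\cap H|+\sum_{s=0}^{\lambda}\varphi(|X_1\cap S_s|,|X_2\cap S_s|),\qquad
\varphi(p,q)=\begin{cases}3q,&p=0,\\4+q,&p\ge1.\end{cases}$$

Consider adding a point to a triple in state $(p,q)$, where $p+q\le2$. Label $1$ gains $4-2q$ if $p=0$, and $0$ otherwise. Label $2$ gains $3$ if $p=0$, and $1$ otherwise. These gains are nonnegative and nonincreasing in $p$ and $q$, so $f$ is monotone and $2$-submodular.

The seed misses some triple. In that triple, greedy relabeling gives label $1$ to the first point and label $2$ to the second, in any order of the points. So at the start of every iteration the triple is in state $(0,0)$, $(1,0)$ or $(1,1)$. Each state admits a swap of density at least $1$:

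- In state $(0,0)$, insert a point with label $1$ and gain $4$.
- In state $(1,0)$, insert a point with label $2$ and gain $1$.
- In state $(1,1)$, replace the point with label $1$ by the third point with label $2$, and gain $\varphi(0,2)-\varphi(1,1)=1$.

A swap inserting a point of $H$ has density at most $1/2$. Thus KM-KM never stops and never inserts a point of $H$. Every solution it visits has value at most $\lambda+6(\lambda+1)$, whereas $f(\mathbf x^*)\ge N$. Taking $N$ large proves the monotone case.

For a non-monotone instance, let one point of $H$ contribute $-1$ under label $2$, and add the constant $1$ to $f$. The function remains nonnegative and $2$-submodular, and the same argument applies with the upper bound increased by $1$. □

## References

Badanidiyuru A, Karbasi A, Kazemi E, Vondrák J (2020) Submodular maximization through barrier functions. arXiv:2002.03523

Badanidiyuru A, Vondrák J (2014) Fast algorithms for maximizing submodular functions. In: Proceedings of SODA, pp 1497–1514

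Chen S, Chen S, Gao S, Jiang Z, Wang C, Yang W (2026) Beyond 1/3-approximation: random greedy for constrained k-submodular maximization. arXiv:2609.15677

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. Math Program Stud 8:73–87

Gu YR, Bian C, Qian C (2023) Submodular maximization under the intersection of matroid and knapsack constraints. In: Proceedings of AAAI. arXiv:2307.09487

Huber A, Kolmogorov V (2012) Towards minimizing k-submodular functions. In: Proceedings of ISCO, pp 451–462

Liu Q, Yu K, Li M, Zhou Y (2022) k-Submodular maximization with a knapsack constraint and p matroid constraints. Tsinghua Sci Technol (as cited in Yu et al. 2023)

Mestre J (2006) Greedy in approximation algorithms. In: Proceedings of ESA, pp 528–539

Nikolakaki SM, Ene A, Terzi E (2021) An efficient framework for balancing submodularity and cost. In: Proceedings of KDD

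Ohsaka N, Yoshida Y (2015) Monotone k-submodular function maximization with size constraints. Adv Neural Inf Process Syst 28:694–702

Sakaue S (2017) On maximizing a monotone k-submodular function subject to a matroid constraint. Discrete Optim 23:105–113

Sarpatwar KK, Schieber B, Shachnai H (2019) Constrained submodular maximization via greedy local search. Oper Res Lett 47(1):1–6

Sviridenko M (2004) A note on maximizing a submodular set function subject to a knapsack constraint. Oper Res Lett 32(1):41–43

Wang C (2025) A 1/2-approximation for budgeted k-submodular maximization. arXiv:2507.12875

Ward J, Živný S (2016) Maximizing k-submodular functions and beyond. ACM Trans Algorithms 12(4):47

Yu K, Li M, Zhou Y, Liu Q (2023) On maximizing monotone or non-monotone k-submodular functions with the intersection of knapsack and matroid constraints. J Comb Optim 45:93

Zhou H, Huang L, Wang B (2025) Improved approximation algorithms for k-submodular maximization via multilinear extension. In: Proceedings of ICLR
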